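# Balanced Persistent Surveillance with Non-Conjugate Priors Can Need Tower-Length Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the time a patrolling robot needs to complete $k$ cycles of Baykal's per-cycle monitoring problem. In that problem, observation times are fixed at the start of each cycle. They must equalize the expected event counts, and shrink each posterior variance by a factor $\delta$ with probability above $1-\epsilon$.

We assume independent Poisson rates drawn from their priors. Of the $n\ge2$ priors, $q$ are arbitrary nondegenerate laws on a compact subinterval of $(0,\infty)$, and the rest are Gamma. We prove matching almost-sure upper and lower bounds for the worst case over such priors. The time is $\Theta(\delta^{-k})$ for $q=0$, doubly exponential along a subsequence for $q=1$, and a tower of exponentials of height $k+O(1)$ for $q\ge2$. The extremal priors are singular, but smooth priors force the tower for any prescribed $k$ with probability $0.99$. Without the balance requirement, the expected logarithm of the time can always be kept $O(k)$.

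## 1 Introduction

We consider a robot that circles $n$ stations and stops at each to watch a Poisson stream of unknown rate. Baykal [1] chooses the stopping times by two rules. *Balance* asks for the same expected number of events at every station. The *uncertainty constraint* asks that, in each cycle, each posterior variance fall by a factor $\delta$ with high probability. For Gamma priors, he derives error bounds that decay geometrically in the number of cycles.

These bounds do not say how long the cycles take. Moreover, both rules make sense for other priors, so it is natural to hope that conjugacy is only a computational convenience. We show that this hope fails. Let $T_k$ be the time at which cycle $k$ ends, and let $q$ stations have arbitrary nondegenerate priors on a compact subinterval of $(0,\infty)$. With independent rates drawn from the priors, the following holds almost surely.

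| Non-Gamma priors | Best achievable growth, for the worst priors |
|---|---|
| $q=0$ | $T_k=\Theta(\delta^{-k})$ |
| $q=1$ | $\limsup_k k^{-1}\log\log T_k=\log(1/\delta)$ |
| $q\ge2$ | $T_k$ is a tower of height $k+O(1)$ |

One explicit policy attains all three upper bounds. The lower bounds hold for every policy that obeys the two rules, for every $\delta<1$, and even if balance is required only up to a constant factor. In the last case, the robot completes only $\log^*T+O(1)$ cycles by time $T$.

The tower comes from the interaction of the rules. A station can always be observed just long enough to contract its variance without, on average, making it collapse. Balance removes this control. A long stop at one station forces a long stop at another, whose variance collapses. Contracting that tiny variance requires an exponentially longer stop, which in turn collapses the variance at the first station.

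## 2 Related Work

Yu, Karaman and Rus [4] introduced balanced cyclic monitoring with known rates. The uncertainty constraint and the per-cycle problem are due to Baykal [1]; see also the jointly authored version [2]. Our balancing step is the one in [1, Sec. 4.3]. Later work treats time-varying rates [3] and regret bounds for Poisson perimeter surveillance [5], with total detections as the objective. We know of no earlier bounds on the duration of $k$ cycles under the uncertainty constraint.

A single application of the constraint is a Bayesian sample size problem. Goldstein [6] bounds such sample sizes through simple features of the prior, and Wang and Gelfand [7] treat general models by simulation. One case of our Lemma 2 uses the standard comparison with a linear estimator. Because we iterate, we also need to prevent the variance from falling too far.

Wu and Verdú [8] showed that, in Gaussian noise, the normalized minimum mean-square error of a Cantor-distributed input oscillates with the signal-to-noise ratio. Our priors use the same idea of resolving a singular law one digit at a time. We space the digits far enough apart to obtain pathwise plateaus of the posterior variance, and interleave the plateaus of two stations.

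## 3 Problem Definition

Fix $\delta\in(0,1)$ and $\epsilon\in(0,\frac12)$. The robot visits stations $1,\dots,n$ in order, where $n\ge2$, and spends time $c>0$ travelling in each cycle. The rates $\lambda_i$ are independent draws from their priors, and all probabilities include this draw. Each station is of one of two kinds:

- A *conjugate* station has a Gamma prior with shape $\alpha_{i,0}$ and rate $\beta_{i,0}$.
- A *general* station has any prior of positive variance on an interval $[a,b]\subset(0,\infty)$.

Let $q$ be the number of general stations. The setting of [1] is $q=0$.

Let $\mathcal F_k$ be generated by the first $k$ cycles and an independent random seed. A *policy* chooses $\mathcal F_{k-1}$-measurable observation times $t_{i,k}\in(0,\infty)$. Put

$$\tau_{i,k}=\sum_{l\le k}t_{i,l},\qquad T_k=kc+\sum_i\tau_{i,k}.$$

We call $\tau_{i,k}$ the *clock* of station $i$. We realize the observations there as successive segments of one Poisson process $N_i$ of rate $\lambda_i$. At clock value $\tau$, the posterior is proportional to $x^{N_i(\tau)}e^{-x\tau}$ times the prior. Denote its mean and variance by $m_i(\tau)$ and $v_i(\tau)$, and their values at $\tau_{i,k}$ by $m_{i,k}$ and $v_{i,k}$.

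A policy is *feasible* if it satisfies the uncertainty constraint

$$\mathbb P(v_{i,k}\le\delta v_{i,k-1}\mid\mathcal F_{k-1})>1-\epsilon\qquad\text{for all }i,k.\tag{1}$$

It is *balanced* if $m_{i,k-1}t_{i,k}$ does not depend on $i$. With balance evaluated at the posterior means, as in [1], the feasible balanced policies are the solutions of the per-cycle problem [1, Eq. (4)].

Our lower bounds need less. A policy is *weakly balanced* if

$$K:=\sup_{k\ge1}\max_{i,i'}\frac{\tau_{i,k}}{\tau_{i',k}}<\infty\quad\text{almost surely.}\tag{2}$$

Each $m_i(\cdot)$ is almost surely bounded away from $0$ and $\infty$, so balanced policies are weakly balanced.

We write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$. Constants in almost-sure statements may be random.

## 4 Methods

### 4.1 Contracting the Variance at One Station

For a conjugate station with current posterior $\mathrm{Gamma}(\alpha,\beta)$, set

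$$t^{\rm low}=\beta\left(\frac{1+(\alpha\epsilon)^{-1/2}}{\delta}-1\right).\tag{3}$$

Now consider a general station whose current posterior $\nu$ has mean $m$ and variance $v$. A stop of order $1/v$ satisfies (1), but it is much too long when the variance comes from a distant, unlikely alternative. We therefore use the distance at which the variance is located. Put $\eta=\delta\epsilon/4$ and

$$\rho=\min\Big\{r\ge2\sqrt{v/\eta}:\int_{|x-m|\le r}(x-m)^2\,d\nu\ge\eta v\Big\},\qquad t^{\rm low}=\frac{2b}{\eta^2\rho^2}\le\frac{b}{2\eta v}.\tag{4}$$

### 4.2 Generating Policies

The unbalanced policy $\pi^\circ$ takes $t_{i,k}=t^{\rm low}_{i,k}$. The balanced policy $\pi^*$ takes

$$H_k=\max_i m_{i,k-1}t^{\rm low}_{i,k},\qquad t_{i,k}=H_k/m_{i,k-1}.\tag{5}$$

### 4.3 Constructing the Extremal Priors

Let $r_j=\mathrm{tow}(j)$, and let $\xi_1,\xi_2,\dots$ be independent fair bits. Define $\mu_{\rm odd}$ and $\mu_{\rm even}$ as the laws of

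$$1+\sum_{j\ge1\text{ odd}}\frac{\xi_j}{r_j}\qquad\text{and}\qquad1+\sum_{j\ge2\text{ even}}\frac{\xi_j}{r_j}.$$

Both are supported on $[1,2]$. For $j\ge3$, define the *plateau*

$$I_j=[L_j,R_j],\qquad L_j=r_{j-2}^3r_{j-1},\qquad R_j=r_j^{3/2}.$$

While the clock is in $I_j$, digit $j-2$ has been learned but digit $j$ is not yet visible. We will use

$$L_{j+1}/R_j\to0,\qquad L_j=(\log R_j)^{1+o(1)}.\tag{6}$$

## 5 Analysis

Proofs are in the Appendix. The first two lemmas show that $\pi^\circ$ and $\pi^*$ are feasible.

**Lemma 1 (Conjugate Stations).** *At a conjugate station, every $t\ge t^{\rm low}$ satisfies (1). Under every feasible policy, such a station has $\liminf_k\delta^k\tau_{i,k}>0$ almost surely.*

**Lemma 2 (Contraction without Collapse).** *At a general station, every $t\ge t^{\rm low}$ satisfies (1). For $t=t^{\rm low}$, the new variance $v'$ satisfies*

$$\mathbb E\log^+(v/v')\le C_0$$

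*conditionally on the past, where $C_0$ depends only on $a,b,\delta,\epsilon$.*

Next we limit the effect of the longer stops imposed by balance.

**Lemma 3 (Speed of Collapse).** *At a general station, put $g(\tau)=\log(b^2/v(\tau))\ge0$. Almost surely, $g(\tau)=O(1+\tau)$. Also almost surely, for all $1<\gamma<\gamma'$,*

$$\sup_{\tau\le\tau'\le\gamma\tau}g(\tau')\le\gamma'g(\tau)+O(\log\log\tau)\qquad(\tau\to\infty).$$

The next two lemmas give the obstruction. Put $p_j=512/r_{j-1}+2r_j^{-1/4}$, which is summable.

**Lemma 4 (Plateaus).** *Let a station have prior $\mu_{\rm odd}$ or $\mu_{\rm even}$, and let $j\ge j_0(\delta)$ have the matching parity. With probability at least $1-p_j$, we have $v(\tau')>\delta v(\tau)$ for all $\tau,\tau'\in I_j$.*

**Lemma 5 (One Cycle per Plateau).** *Under every feasible policy, all clocks tend to infinity almost surely. In the setting of Lemma 4, the probability that $I_j$ contains two or more of the station's clock values $\tau_0,\tau_1,\dots$ is at most $2p_j$.*

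The uncertainty constraint by itself is inexpensive.

**Theorem 6 (Time without Balance).** *For all priors allowed in Sec. 3, the feasible policy $\pi^\circ$ has $\mathbb E\log^+T_k\le Ck$ for all $k\ge1$, and $\log T_k=O(k^{3/2})$ almost surely. The constant $C$ depends on the general priors only through $a$, $b$ and a lower bound on their variances.*

Our main result determines its cost together with balance.

**Theorem 7 (Time with Balance).** *For the priors allowed in Sec. 3, the following hold almost surely.*

*(a) If $q=0$, then $\pi^*$ has $T_k=O(\delta^{-k})$, and every feasible policy has $T_k=\Omega(\delta^{-k})$.*

*(b) If $q=1$, then $\pi^*$ has*

$$\limsup_{k\to\infty}\frac{\log\log T_k}{k}\le\log\frac1\delta.$$

*If the general station has prior $\mu_{\rm odd}$, every feasible, weakly balanced policy satisfies the reverse inequality.*

*(c) For every $q$, the policy $\pi^*$ has $T_k\le\mathrm{tow}(k+O(1))$. If two of the stations have priors $\mu_{\rm odd}$ and $\mu_{\rm even}$, every feasible, weakly balanced policy has $T_k\ge\mathrm{tow}(k-O(1))$ for all large $k$.*

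At a conjugate station, $v_i(\tau)\sim\lambda_i/\tau$. So for $q=0$, every feasible policy has $v_{i,k}=O(\delta^k)$ almost surely, and $\pi^*$ has $v_{i,k}=\Theta(\delta^k)$. Thus the probability $(1-\epsilon)^k$ in [1, Lemma 3] can be raised to one at the cost of a random constant, but the constraint guarantees no rate better than $\delta^k$.

## 6 Results

We give two consequences for a route with two stations. First, over any prescribed number of cycles, the tower does not require singular priors.

**Corollary 8 (Smooth Priors).** *For every $k\ge1$, there are two priors with $C^\infty$ densities supported in $[1,2]$ under which every feasible balanced policy has*

$$\mathbb P\big(T_k\ge\mathrm{tow}(k)\big)\ge0.99.$$

*For the same priors, $\pi^\circ$ has $\mathbb E\log^+T_k\le Ck$, with $C$ depending only on $\delta,\epsilon,c$.*

Second, the damage also appears when accuracy is measured against elapsed time. One general station can destroy every polynomial rate of learning at a conjugate neighbour.

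**Corollary 9 (Accuracy in Elapsed Time).** *Let station 1 have prior $\mu_{\rm odd}$, and let station 2 be conjugate. Let $V(T)$ be the posterior variance of $\lambda_2$ at time $T$. Every feasible, weakly balanced policy has*

$$\liminf_{T\to\infty}\frac{\log(1/V(T))}{\log T}=0\quad\text{almost surely.}$$

*There is a feasible policy, and also a balanced policy, for which this ratio tends to $1$ almost surely.*

## 7 Conclusion

With Gamma priors, the per-cycle problem of [1] can be solved in time $\Theta(\delta^{-k})$ and no faster. No algorithm extends this cost to arbitrary priors. One general prior can make it doubly exponential along a subsequence, and two can make it a tower. In the model studied here, both bounds are tight. An extension at exponential cost must therefore restrict the priors, give up even weak balance, or change the uncertainty constraint. Our lower bounds use the fact that observation times are fixed in advance; we have not treated stops that end in response to events.

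## 8 Appendix

### 8.1 Technical Proofs

We omit the station index when only one station is involved. Put $M(\tau)=N(\tau)-\lambda\tau$. The log-likelihood ratio of $x$ against the true rate $\lambda$ is

$$\ell_\tau(x)=M(\tau)\log(x/\lambda)-\tau D(x),\qquad D(x)=\int_\lambda^x\frac{y-\lambda}{y}\,dy.\tag{7}$$

For $x,\lambda\in[a,b]$,

$$|\log(x/\lambda)|\le\frac{|x-\lambda|}{a},\qquad\frac{(x-\lambda)^2}{2b}\le D(x)\le\frac{(x-\lambda)^2}{2a}.\tag{8}$$

#### 8.1.1 Proof of Lemma 1

Let $N$ be the count in the next stop. Put $s=1+t/\beta$ and $U=(\alpha+N)/(\alpha s)$. The ratio of the new variance to the old is $U/s$, so (1) reads $\mathbb P(U\le\delta s)>1-\epsilon$. The predictive law of $N$ gives

$$\mathbb EU=1,\qquad\operatorname{Var}U=\frac{s-1}{\alpha s}<\frac1\alpha.$$

If $t\ge t^{\rm low}$, then $\delta s\ge1+(\alpha\epsilon)^{-1/2}$, and Chebyshev's inequality gives (1).

Conversely, suppose (1) holds. Since $U\ge1/s$, we have $s\ge\delta^{-1/2}$. Since $1-\epsilon>\frac12$, Chebyshev's inequality also gives $\delta s\ge1-\sqrt{2/\alpha}$.

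Write $\alpha_k=\alpha_0+N(\tau_k)$ and $\beta_k=\beta_0+\tau_k$. By the first bound, $\beta_k$ grows at least geometrically. Since $\alpha_k/\beta_k\to\lambda>0$, we have $\sum_k\alpha_k^{-1/2}<\infty$ almost surely. Multiplying the second bound over all large $k$ gives $\liminf\delta^k\beta_k>0$. ∎

#### 8.1.2 Proof of Lemma 2

Condition on the past, so that $\lambda\sim\nu$. Let $N$ be the count in a stop of length $t\ge t^{\rm low}$.

*Feasibility.* Suppose first that $\rho=2\sqrt{v/\eta}$. The posterior mean minimizes mean-square error, so

$$\mathbb Ev'\le\mathbb E(N/t-\lambda)^2\le b/t\le2\eta v.$$

Markov's inequality gives $\mathbb P(v'>\delta v)\le\epsilon/2$.

Otherwise, the minimality of $\rho$ gives $\int_{|x-m|<\rho}(x-m)^2d\nu\le\eta v$. Let $G=\{|N/t-m|\le\rho/2\}$. When $|\lambda-m|\ge\rho$, Chebyshev's inequality gives

$$\mathbb P(G\mid\lambda)\le\frac{4b}{t\rho^2}\le2\eta^2<\eta.$$

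Since $v'\le\mathbb E[(\lambda-m)^2\mid N]$, it follows that

$$\mathbb E[v'1_G]\le\mathbb E[(\lambda-m)^21_G]<2\eta v.$$

Also $\mathbb P(G^c)\le4(v+b/t)/\rho^2<2\eta$. Hence $\mathbb P(v'>\delta v)<2\eta/\delta+2\eta<\epsilon$.

*No collapse.* Let $S=\{x\in[a,b]:|x-m|\le\rho\}$. Then $\nu(S)\ge1-v/\rho^2\ge\frac12$, and

$$\Big|\int_S(x-m)\,d\nu\Big|=\Big|\int_{S^c}(x-m)\,d\nu\Big|\le\frac v\rho.$$

Therefore

$$\min_y\int_S(x-y)^2d\nu\ge\eta v-\frac{2v^2}{\rho^2}\ge\frac{\eta v}{2}.$$

Now take $t=t^{\rm low}=A/\rho^2$, where $A=2b/\eta^2$, and apply (7) to this stop alone. The new posterior is $Z^{-1}e^{\ell_t}\nu$, with $Z=\int e^{\ell_t}d\nu$. On $S$ we have $|x-\lambda|\le w:=\rho+|\lambda-m|$. Bounding the posterior density from below on $S$ by (8) gives

$$\log^+\frac v{v'}\le\log\frac2\eta+\log^+Z+\frac{|N-\lambda t|\,w}{a}+\frac{tw^2}{2a}.$$

Likelihood ratios have mean one, so $\mathbb E\log^+Z\le\mathbb EZ=1$. Next, $\mathbb E[tw^2]\le2t(\rho^2+v)\le4A$. Finally, conditioning on $\lambda$ gives

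$$\mathbb E[|N-\lambda t|\,w]\le\mathbb E[\sqrt{bt}\,w]\le2\sqrt{Ab}.$$

These bounds depend only on $a,b,\delta,\epsilon$. ∎

#### 8.1.3 Proof of Lemma 3

Let $\mu$ be the prior. The posterior density with respect to $\mu$ is at least $(a/b)^{N(\tau)}e^{-(b-a)\tau}$. The same lower bound then holds for $v(\tau)/v(0)$, which proves the first claim.

For the second, write $\Lambda=\log\log\tau$ and define

$$z(u)=\int e^{-uD}d\mu,\qquad h(u)=-2\log z(u),$$

$$f(u)=-\log\iint\frac{(x-y)^2}{2b^2}\,e^{-u(D(x)+D(y))}\,d\mu(x)\,d\mu(y).$$

Both $f$ and $h$ are finite and nondecreasing, and $f\ge h$. By Hölder's inequality, $f$ is concave.

*Step 1: the normalizer.* Partition the line into intervals of length $2^{-j/2}$, and let $Q_j$ be the one containing $\lambda$. By (8), $z(2^{j+1})\ge e^{-1/a}\mu(Q_j)$. Averaging over $\lambda\sim\mu$ gives

$$\mathbb E\frac{z(2^j)}{\mu(Q_j)}\le\int\sum_Q\sup_{y\in Q}e^{-2^j(x-y)^2/(2b)}\,d\mu(x)\le3+2\sum_{l\ge1}e^{-l^2/(2b)}.$$

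By Markov's inequality and Borel–Cantelli, $z(2^j)\le j^2\mu(Q_j)$ for all large $j$. Thus $h(2^{j+1})-h(2^j)=O(\log j)$. By monotonicity, almost surely, for every fixed $s>0$,

$$h(s\tau)=h(\tau)+O(\Lambda).\tag{9}$$

*Step 2: the noise.* Fix $\theta\in(0,\frac12)$. The law of the iterated logarithm gives $M(\tau)^2=O(\tau\Lambda)$. By (8), uniformly in $x$,

$$|M(\tau)\log(x/\lambda)|\le\theta\tau D(x)+\frac{bM(\tau)^2}{2a^2\theta\tau}=\theta\tau D(x)+O(\Lambda).$$

A variance is half the mean squared difference of two independent draws. Inserting the last bound into that formula and using (9), we obtain, for $\tau\le\tau'\le\gamma\tau$,

$$g(\tau)\ge f((1-\theta)\tau)-h(\tau)-O(\Lambda),\qquad g(\tau')\le f((1+\theta)\gamma\tau)-h(\tau)+O(\Lambda).\tag{10}$$

*Step 3: concavity.* Put $p=((1+\theta)\gamma-\theta)/(1-2\theta)>1$. Concavity gives

$$f((1+\theta)\gamma\tau)\le p\,f((1-\theta)\tau)-(p-1)f(\theta\tau).$$

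Also $f(\theta\tau)\ge h(\theta\tau)\ge h(\tau)-O(\Lambda)$. With (10), this yields $g(\tau')\le p\,g(\tau)+O(\Lambda)$. Choose $\theta$ small enough that $p\le\gamma'$. ∎

#### 8.1.4 Proof of Lemma 4

Here $a=1$ and $b=2$. Let $E_j$ be the event that

$$|M(\tau)|\le\frac{\tau}{16r_{j-2}}\ \text{ for all }\tau\ge L_j,\qquad|M(\tau)|\le r_j^{7/8}\ \text{ for all }\tau\le R_j.$$

Given $\lambda$, the process $M(\tau)/\tau$ is a reverse martingale and $M(\tau)$ is a martingale. Doob's inequality gives

$$\mathbb P(E_j^c)\le\frac{512\,r_{j-2}^2}{L_j}+\frac{2R_j}{r_j^{7/4}}\le p_j.$$

Work on $E_j$ and let $\tau\in I_j$. Let $\mathcal C$ be the set of support points whose digits of index below $j$ agree with those of $\lambda$. Its prior mass is at least $2^{-j}$. The prior conditioned on $\mathcal C$ has a deterministic variance $w_j\ge1/(4r_j^2)$. Since $r_{l+1}\ge3r_l$ for $l\ge1$,

$$\sum_{l'>l}\frac1{r_{l'}}\le\frac1{2r_l}.\tag{11}$$

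If $x\in\mathcal C$, then $|x-\lambda|\le2/r_j$. By (7) and (8),

$$|\ell_\tau(x)|\le\zeta_j:=2r_j^{-1/8}+2r_j^{-1/2}.$$

So the posterior conditioned on $\mathcal C$ has density between $e^{-2\zeta_j}$ and $e^{2\zeta_j}$ with respect to the prior conditioned on $\mathcal C$. Its variance is within the same factors of $w_j$.

If $x$ is a support point outside $\mathcal C$, then $d:=|x-\lambda|\ge1/(2r_{j-2})$ by (11). Hence $|M(\tau)|\le\tau d/8$, and

$$\ell_\tau(x)\le\frac{\tau d^2}{8}-\frac{\tau d^2}{4}\le-\frac{r_{j-2}r_{j-1}}{32}.$$

The posterior mass outside $\mathcal C$ is therefore at most

$$\omega_j:=2^je^{\zeta_j}r_j^{-r_{j-2}/32}=o(r_j^{-2}).$$

As the support has diameter at most one,

$$(1-\omega_j)e^{-2\zeta_j}w_j\le v(\tau)\le e^{2\zeta_j}w_j+\omega_j.$$

Both bounds are deterministic, independent of $\tau$, and equal to $(1+o(1))w_j$. Their ratio exceeds $\delta$ for $j\ge j_0(\delta)$. ∎

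#### 8.1.5 Proof of Lemma 5

By (1) and Lévy's conditional Borel–Cantelli lemma, $v_k\le\delta v_{k-1}$ occurs infinitely often almost surely. If $\tau_k$ had a finite limit, then $v_k$ would converge to a positive left limit of $v(\cdot)$, a contradiction.

Let $G_k$ be the event that $k$ is the first index for which $\tau_{k-1}$ and $\tau_k$ both lie in $I_j$. These events are disjoint, and their union is the event to be bounded. Since $t_k$ is chosen in advance, $G_k\in\mathcal F_{k-1}$. By (1),

$$\tfrac12\,\mathbb P(G_k)\le\mathbb P\big(G_k\cap\{v_k\le\delta v_{k-1}\}\big).$$

The events on the right are disjoint subsets of $E_j^c$. Summing over $k$ proves the claim. ∎

#### 8.1.6 Proof of Theorem 6

At each general station, put $Y_{i,l}=\log^+(v_{i,l-1}/v_{i,l})$, and let $W_k=\sum_i\sum_{l\le k}Y_{i,l}$. By (4), each of the first $k$ stops at such a station has length at most $be^{W_k}/(2\eta v_{i,0})$.

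At a conjugate station, (3) multiplies $\beta$ by at most $(1+(\alpha_{i,0}\epsilon)^{-1/2})/\delta$ per cycle. Hence $\log^+T_k\le C'k+W_k$, where $C'$ has the stated dependence.

Lemma 2 gives $\mathbb EW_k\le nC_0k$. It also shows that $\sum_{i,l}l^{-3/2}Y_{i,l}$ has finite mean. This sum is thus finite almost surely, and it bounds $k^{-3/2}W_k$. ∎

#### 8.1.7 Proof of Theorem 7

**Part (a).** The lower bound is Lemma 1. For $\pi^*$, Lemma 1 and the law of the iterated logarithm give

$$m_{i,k}=\lambda_i\big(1+O(\delta^{k/3})\big),\qquad\alpha_{i,k}^{-1/2}=O(\delta^{k/2}).$$

Put $B_k=\max_i\lambda_i\beta_{i,k}$. By (3) and (5), for every $i$,

$$\lambda_it_{i,k+1}=\big(\delta^{-1}-1+O(\delta^{k/3})\big)B_k.$$

Hence $B_{k+1}\le(\delta^{-1}+O(\delta^{k/3}))B_k$. The errors are summable, so $B_k=O(\delta^{-k})$ and $T_k=O(\delta^{-k})$.

**Part (b), upper bound.** All clocks diverge by Lemma 5, so $m_{i,k}\to\lambda_i$ by martingale convergence. Put $S_k=\sum_{l\le k}H_l$. Then (5) gives $\lambda_i\tau_{i,k}\sim S_k$ for every $i$. At each conjugate station, (3) gives

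$$m_{i,k-1}t^{\rm low}_{i,k}=\big(\delta^{-1}-1+o(1)\big)S_{k-1}.$$

Fix $\delta^{-1}<\gamma<\gamma'<\gamma''$. Let $\tau_k$ be the clock of the general station, and put $u_k=\max\{g(\tau_k),\log\tau_k\}$, which tends to infinity. There are two kinds of cycle.

Suppose the maximum in (5) is attained at a conjugate station. For large $k$, we then have $\tau_k\le\gamma\tau_{k-1}$. Lemma 3 gives

$$u_k\le\gamma'u_{k-1}+O(\log u_{k-1})\le\gamma''u_{k-1}.$$

Otherwise, the general station is observed for exactly $t^{\rm low}$. By (4), $\log\tau_k\le u_{k-1}+O(1)$. The kind of cycle is determined by $\mathcal F_{k-1}$. So Lemma 2, Markov's inequality and Borel–Cantelli give $g(\tau_k)\le g(\tau_{k-1})+k^2$ in all but finitely many such cycles.

In both cases, $u_k\le\gamma''u_{k-1}+k^2$ for large $k$, whence $u_k=O((\gamma'')^k)$. Weak balance gives $\log T_k\le u_k+O(\log k)$. Let $\gamma''$ decrease to $\delta^{-1}$.

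**Part (b), lower bound.** For odd $j$, let $k_j$ be the first index at which the clock $\tau_k$ of the general station exceeds $R_j$. Then $k_j\to\infty$. By Lemma 5 and Borel–Cantelli, for all large odd $j$ the plateau $I_j$ contains at most one clock value. Therefore

$$\tau_{k_j-2}<L_j,\qquad\tau_{k_j}>R_j.\tag{12}$$

Since $n\ge2$, there is a conjugate station. Lemma 1 and weak balance give $\delta^{-k_j}=O(\tau_{k_j-2})=O(L_j)$. By (6),

$$\log\log T_{k_j}\ge\log\log R_j=(1-o(1))\log L_j\ge(1-o(1))\,k_j\log(1/\delta).$$

**Part (c), upper bound.** At a general station, (4) and Lemma 3 give $t^{\rm low}_{i,k+1}\le e^{O(1+T_k)}$. At a conjugate station, $t^{\rm low}_{i,k+1}=O(1+T_k)$. The posterior means are bounded above and away from zero. Hence $T_{k+1}\le e^{CT_k}$ for all $k\ge1$, with a random $C\ge1$.

Put $y_k=2CT_k$, which tends to infinity. For large $k$, we have $y_{k+1}\le2Ce^{y_k/2}\le e^{y_k}$. Thus $T_k\le\mathrm{tow}(k+O(1))$.

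**Part (c), lower bound.** Call the two stations 1 and 2; their positions on the route play no role. With $K$ from (2), put $I'_j=[KL_j,R_j/K]$. If $\tau_{1,k}\in I'_j$, then both $\tau_{1,k}$ and $\tau_{2,k}$ lie in $I_j$.

Apply Lemma 5 to the station whose parity matches $j$. By Borel–Cantelli, for all large $j$ the interval $I'_j$ contains at most one of the values $\tau_{1,k}$.

By (6), consecutive intervals $I'_j$ overlap for large $j$, and eventually $R_j/K\ge r_j$. Choose $j_1$ beyond which all these properties hold. For $j\ge j_1$, the intervals $I'_{j_1},\dots,I'_j$ cover $[KL_{j_1},r_j]$. Only finitely many clock values lie below $KL_{j_1}$. Hence

$$\#\{k:\tau_{1,k}\le\mathrm{tow}(j)\}\le j+O(1),$$

which gives $T_k\ge\tau_{1,k}\ge\mathrm{tow}(k-O(1))$. ∎

#### 8.1.8 Proof of Corollary 8

Choose an odd $J\ge\max\{3,j_0(\delta)\}$ such that $2\sum_{j\ge J}p_j\le0.01$, and such that $4L_{j+1}\le R_j$ and $2r_j\le R_j$ for all $j\ge J$.

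In the two priors of Sec. 4.3, retain only the digits with $J\le j\le J+k$. Add to each rate an independent variable with a $C^\infty$ density supported in $[0,1/r_{J+k+1}]$. The resulting priors have smooth densities supported in $[1,2]$. Their variances are at least $1/(4r_{J+1}^2)$, so Theorem 6 gives the claim about $\pi^\circ$.

The added variable is no larger than a digit of index $J+k+1$, so (11) still bounds all later terms. The proofs of Lemmas 4 and 5 therefore apply unchanged to every retained $j$. For $j=J$, the set $\mathcal C$ is the whole support. The lower endpoint of the plateau is then unused, and we may replace $I_J$ by $[0,R_J]$.

Both posterior means lie in $[1,2]$, so a balanced policy has $K\le2$. Consider the $k$ intervals

$$[0,R_J/2]\qquad\text{and}\qquad[2L_j,R_j/2]\quad(J<j<J+k).$$

They cover $[0,R_{J+k-1}/2]$. With probability at least $0.99$, each contains at most one of the $k+1$ numbers $\tau_{1,0},\dots,\tau_{1,k}$. On that event, $T_k>R_{J+k-1}/2\ge\mathrm{tow}(k)$. ∎

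#### 8.1.9 Proof of Corollary 9

By (12) and (6), $\log\tau_{1,k_j}/\log\tau_{1,k_j-2}\to\infty$. We can therefore choose $l_j\in\{k_j-1,k_j\}$ with

$$\frac{\log\tau_{1,l_j}}{\log\tau_{1,l_j-1}}\to\infty.$$

Let $T$ be the moment at which the robot leaves station 1 in cycle $l_j$. Then $T\ge\tau_{1,l_j}$, while the clock of station 2 is still $\tau_{2,l_j-1}\le K\tau_{1,l_j-1}$. Since $v_2(\tau)\sim\lambda_2/\tau$, we get $\log(1/V(T))=o(\log T)$ along these moments. As $V(T)\to0$, the lower limit equals $0$.

For a feasible policy with limit $1$, modify $\pi^\circ$ by taking $t_{2,k}=\max\{t^{\rm low}_{2,k},e^{k^2}\}$. Then $\beta_{2,k}\le C\beta_{2,k-1}+e^{k^2}$, so $\log\tau_{2,k}\sim k^2$. Station 1 is unaffected and has $\log\tau_{1,k}=O(k^{3/2})$ by Theorem 6. Thus $\log T_k\sim k^2$, and the clock of station 2 at time $T$ is $T^{1-o(1)}$.

For a balanced policy with limit $1$, take $t_{i,k}=1/m_{i,k-1}$. The stops are bounded above and away from zero, so the clock of station 2 at time $T$ is $\Theta(T)$. ∎
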